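\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{definition}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{exam}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\newtheorem{fact}[thm]{Fact}

\newcommand{\f}{\varphi}
\newcommand{\tangle}{\Diamond^\infty}
\newcommand{\dinf}{d^\infty}
\newcommand{\MT}{\mathsf{MT}}
\newcommand{\muK}{\mu\text{-}\mathsf{K4}}
\newcommand{\dem}{\mathrm{dem}}
\newcommand{\emp}{\varnothing}
\newcommand{\head}[1]{\medskip\par\noindent\textbf{#1}\ }

\begin{document}

\title{The Monadic Theory of Countable Metric Spaces:\\
elimination to the topological mu-calculus, and completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that on countable metrizable spaces, and more generally on $\sigma$-discrete metrizable spaces, the $\mu$-calculus of the Cantor derivative eliminates the quantifiers of full monadic second-order logic, up to counting. Every monadic formula is effectively equivalent to a Boolean combination of equalities, $\mu$-formulas evaluated at its free points, and statements that a $\mu$-formula holds at $k$ or more points. No invariance under bisimulation is assumed. We deduce a complete axiomatization of the monadic theory of these spaces, and of the space of rationals, by five topological principles added to the fixed-point axioms. Among strongly zero-dimensional metrizable spaces, we determine exactly which admit such an elimination. We also show that the $\mu$-logic of every class of strongly zero-dimensional metrizable spaces is axiomatized over $\muK$ by variable-free formulas.
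\end{abstract}

\section{Introduction}

Monadic second-order logic, which quantifies over points and arbitrary sets of points, is the usual yardstick for the expressive power of fixed-point logics. It is also a natural language for point-set topology, in which connectedness, normality and the existence of perfect subsets can be stated directly. This strength has a price: the monadic theory of the real line is undecidable \cite{She75,GS82}. On countable metrizable spaces it is decidable, by Rabin's theorem \cite{Rab69}. A decision procedure, however, does not tell us which topological properties are definable, or from which principles the true sentences follow.

The topological $\mu$-calculus looks much weaker. Its formulas are built from Boolean operations, the Cantor derivative and monotone fixed points. Baltag, Bezhanishvili and Fern\'andez-Duque \cite{BBF21} proved that it is complete and decidable over all spaces, over $T_0$ and $T_D$ spaces, and over many classes of frames, and they extended frame completeness to all its natural sublanguages. One of these is the \emph{tangled} fragment, whose only fixed points describe the largest subspace without isolated points in which finitely many given sets are all dense. The classical comparisons between the $\mu$-calculus and monadic logic \cite{JW96,DO09} concern only the bisimulation-invariant monadic formulas. On finite weakly transitive frames, the $\mu$-calculus does not capture even these \cite{FP23}.

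\medskip

We show here that, on countable metrizable spaces, the topological $\mu$-calculus captures \emph{all} of monadic logic, except for the ability to count points up to a fixed threshold. The same holds on $\sigma$-discrete metrizable spaces of any cardinality. Our results fall into three groups.

First, we prove \emph{quantifier elimination}. On these spaces, adding quantifiers over arbitrary subsets to the $\mu$-calculus does not increase its expressive power, and every monadic formula reduces to $\mu$-formulas, equality and counting. For example, ``$p$ contains a nonempty closed set without isolated points'' reduces to ``$\nu z.\Diamond(z\wedge p)$ holds somewhere''. This equivalence fails in the Cantor space, as a countable dense set shows.

Second, we prove \emph{completeness}. The monadic theory of countable metrizable spaces is axiomatized by the basic laws of the derivative and its tangles, together with five topological principles. Adding that no point is isolated gives the complete monadic theory of the space $\mathbb Q$.

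Third, we study arbitrary \emph{strongly zero-dimensional} metrizable spaces. Such a space admits an elimination of the above kind if and only if it is \emph{modest}, a condition adapted from Gurevich \cite{Gur77,Gur79}. All of them admit one when set variables range over closed sets. Moreover, the $\mu$-logic of any class of them is axiomatized over $\muK$ by variable-free formulas. This completeness theorem needs no subframe condition.

\medskip

The proof describes explicitly, by a tangled formula, the points near which a space can be correctly labelled with the types of a given formula. It uses no automata or games. Its guiding idea comes from the final models of \cite{BBF21}: only the last places where a formula holds need close attention. In a space, these places are the relatively open sets in which every type is either dense or absent.

Decidability, which we also obtain, is not new, and neither is the importance of modesty for monadic theories. To our knowledge, the elimination theorem and the axiomatization are new. Section \ref{secConc} gives a fuller comparison.

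\head{The structure of this paper} Section \ref{secSpaces} introduces general spaces, the Henkin models of our theory. Section \ref{secMain} gives the languages, the axioms and the main results. Section \ref{secSound} verifies the axioms in metrizable spaces, and Section \ref{secLab} describes truth in terms of labellings. Quantifier elimination is proved in Section \ref{secElim} and completeness in Section \ref{secComp}. Section \ref{secZero} treats zero-dimensional spaces, and Section \ref{secConc} discusses related work.

\section{General spaces}\label{secSpaces}

All spaces are nonempty and $T_1$. We write $dA$ for the set of limit points of $A$, and $cA=A\cup dA$ for its closure. To prove completeness, we must also consider structures in which set quantifiers range over only some of the subsets.

\begin{definition}\label{defGen}
A \emph{general space} $(X,\mathcal A,d)$ consists of a nonempty set $X$, a Boolean algebra $\mathcal A\subseteq\mathcal P(X)$ of \emph{admissible} sets containing all singletons, and a map $d:\mathcal A\to\mathcal A$, such that:
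\begin{itemize}
\item $d\emp=d\{x\}=\emp$, \ $d(A\cup B)=dA\cup dB$, \ and $ddA\subseteq dA$;
\item for all $A_1,\dots,A_n\in\mathcal A$ with $n\geq1$, there is a largest $Y\in\mathcal A$ satisfying $Y\subseteq\bigcap_i d(Y\cap A_i)$.
\end{itemize}
This largest set is the \emph{tangle} $\dinf(A_1,\dots,A_n)$.
\end{definition}

\begin{exam}[full spaces]
Every $T_1$ space is a general space, with $\mathcal A=\mathcal P(X)$ and the Cantor derivative. We always view topological spaces in this way. The set $\dinf(X)$ is the perfect core of $X$.
\end{exam}

\head{The topology of a general space} The admissible sets $U$ with $d(X-U)\subseteq X-U$ form a base for a $T_1$ topology. Its Cantor derivative agrees with $d$ on admissible sets. Indeed, if $x\notin dA$, then the complement of $(A-\{x\})\cup dA$ is a basic neighborhood of $x$ that meets $A$ in at most $x$. Conversely, if $U$ is such a neighborhood, then $dA\subseteq d(X-U)\cup d\{x\}\subseteq X-U$. We may therefore reason topologically. \emph{When we work in a general space, all subsets and neighborhoods mentioned are admissible.}

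A set $Y$ is \emph{crowded} if $Y\subseteq dY$. A family $A_1,\dots,A_n$ is \emph{tangled} if $A_i\subseteq dA_j$ for all $i,j$, including $i=j$. Both properties survive intersection with an open set. We use the next lemma without comment.

\begin{lemma}
Let $Y=\dinf(A_1,\dots,A_n)$. Then $Y=dY=d(Y\cap A_i)$ for each $i$. If $U$ is open, then $Y\cap U\subseteq d(Y\cap U\cap A_i)$ and $Y\cap U=U\cap\dinf(A_1\cap U,\dots,A_n\cap U)$.
\end{lemma}

\begin{proof}
Derived sets are closed, so $cY\subseteq d(Y\cap A_i)$ for all $i$. Maximality gives $cY=Y$, and the first claim follows. The second follows from $U\cap dA\subseteq d(U\cap A)$ and maximality.
\end{proof}

\begin{lemma}[Homogeneity Lemma]\label{lemHom}
Given $Y\neq\emp$ and finitely many sets $L_i$, there is a nonempty relatively open $Y'\subseteq Y$ which is \emph{homogeneous}: each $Y'\cap L_i$ is empty or dense in $Y'$. If $Y'$ is crowded, then $Y'\subseteq d(Y'\cap L_i)$ whenever $L_i$ meets $Y'$.
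\end{lemma}

\begin{proof}
For each $i$ in turn, if $Y\cap L_i$ is not dense in $Y$, replace $Y$ by $Y-c(Y\cap L_i)$. Density is inherited by relatively open subsets. For the last claim, $Y'\subseteq dY'\subseteq dc(Y'\cap L_i)=d(Y'\cap L_i)$.
\end{proof}

\head{Three classes of metrizable spaces} A space is \emph{$\sigma$-discrete} if it is a countable union of closed discrete sets. Countable spaces are $\sigma$-discrete. In a $\sigma$-discrete space every subset is $F_\sigma$, and hence every subset is $G_\delta$.

We use \emph{zero-dimensional} in the strong sense: any two disjoint closed sets are separated by a clopen set. For separable metrizable spaces, this is equivalent to having a clopen base. Subspaces of zero-dimensional metrizable spaces are zero-dimensional, and so is any metrizable space that is a countable union of closed zero-dimensional subspaces \cite[Ch.~7]{Eng89}. In particular, $\sigma$-discrete metrizable spaces are zero-dimensional.

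\begin{definition}
Let $A=A_1\cup\dots\cup A_n$. A \emph{strand} of the family $A_1,\dots,A_n$ is a nonempty set $P\subseteq A$ such that $P\subseteq d(A-P)$ and $d(P\cap A_i)=P$ for all $i$. A space is \emph{modest} if every tangled family of nonempty sets has a strand.
\end{definition}

The important requirement is that a strand lies inside $A$ and yet is closed in the whole space.

\section{Monadic logic on general spaces: main results}\label{secMain}

\head{Modal syntax and semantics} We use the $\mu$-calculus of \cite{BBF21}, with $\|\Diamond\f\|=d\|\f\|$ and $\Box=\neg\Diamond\neg$. The set $\|\nu z.\f\|$ is the union of all $Y$ with $Y\subseteq\|\f\|_{z:=Y}$. \emph{Tangled formulas} are given by
\[
\f::=\top\mid p\mid\neg\f\mid\f\wedge\f\mid\Diamond\f\mid\tangle\Gamma,
\]
where $\Gamma$ is a finite nonempty set of tangled formulas and $\tangle\Gamma$ abbreviates $\nu z.\bigwedge_{\gamma\in\Gamma}\Diamond(\gamma\wedge z)$. They are interpreted in any general space by putting $\|\tangle\Gamma\|=\dinf(\|\gamma\|:\gamma\in\Gamma)$. Their truth is \emph{local}: on an open set $U$, it depends only on the restriction of the model to $U$. A formula is \emph{variable-free} if it has no free variables.

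\emph{Quantified $\mu$-formulas} also allow the construct $\exists p\,\f$, which holds at a point if $\f$ holds there for some value of $p$.

\head{Monadic syntax and semantics} \emph{Monadic formulas} have point variables $x,y,\dots$ and set variables $p,q,\dots$. They are built from the atoms $x=y$ and $x\in\f$, for tangled $\f$, using Boolean connectives and quantifiers of both sorts. Set quantifiers range over admissible sets. Openness and $d$ are interdefinable, and $\dinf$ is definable from them. So on topological spaces this is the usual monadic second-order language of topology.

A \emph{counting formula} is a Boolean combination of formulas
\[
x=y,\qquad x\in\f,\qquad |\f|\geq k,
\]
where $\f$ is tangled, $k\in\mathbb N$, and $|\f|\geq k$ says that $\f$ holds at $k$ or more points.

\begin{definition}[$\MT$]
The theory $\MT$ is formulated in two-sorted first-order logic. It consists of the axioms of general spaces (extensionality and the conditions in Definition \ref{defGen}), and the following five principles. The last two have one instance for each $n\geq1$.
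\begin{itemize}
\item \textbf{Halving}: Every set $A$ has a subset $B$ with $dB=d(A-B)=dA$.
\item \textbf{Selection}: If $K$ is closed and disjoint from $A$, then some $D\subseteq A$ has $dD=K\cap dA$.
\item \textbf{Separation}: If $U$ is open and $K_0,K_1\subseteq U$ are disjoint and closed in $U$, then $U$ is the disjoint union of open sets $V_0\supseteq K_0$ and $V_1\supseteq K_1$.
\item \textbf{Reduction}: If $\dinf(C_1,\dots,C_n)=\emp$, then $X$ can be partitioned into sets $R_0,\dots,R_n$ such that $\dinf(R_0)=\emp$, $R_i\cap C_i=\emp$ for $i\geq1$, and $\dinf(R_i,R_j)=\emp$ for $i\neq j$.
\item \textbf{Modesty}: If $A_1,\dots,A_n$ is a tangled family whose union $A$ is disjoint from a closed set $K$, then some $P\subseteq A$ satisfies $P\subseteq d(A-P)$ and $d(P\cap A_i)=P\cup(K\cap dA)$ for all $i$.
\end{itemize}
\end{definition}

Here and below, parts of a partition may be empty. Note that $\MT$ has no general comprehension or choice scheme.

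\begin{prop}[Soundness]\label{propSound}
Every modest zero-dimensional metrizable space satisfies $\MT$. Every $\sigma$-discrete metrizable space is modest, and so satisfies $\MT$.
\end{prop}

\begin{thm}[Quantifier Elimination]\label{thmQE}\
\begin{enumerate}
\item From a quantified $\mu$-formula one can compute a tangled formula that is equivalent to it on every topological space satisfying $\MT$.
\item From a monadic formula one can compute a counting formula that is provably equivalent to it in $\MT$.
\end{enumerate}
No new free variables are introduced. In particular, both equivalences hold on all $\sigma$-discrete metrizable spaces, for arbitrary values of the free variables.
\end{thm}

\begin{cor}
Two $\sigma$-discrete metrizable spaces have the same monadic theory iff every variable-free tangled formula holds at the same finite number of points in both, or at infinitely many points in both. In such a space, every set that is monadically definable from set parameters is a Boolean combination of these parameters and closed sets.
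\end{cor}

\begin{proof}
Apply Theorem \ref{thmQE}(2), and recall that $d$ and $\dinf$ take closed values.
\end{proof}

\begin{thm}[Completeness and Decidability]\label{thmComp}
A monadic sentence is provable in $\MT$ iff it holds in all countable metrizable spaces, iff it holds in all $\sigma$-discrete metrizable spaces. It is provable in $\MT+(dX=X)$ iff it holds in the space $\mathbb Q$. Both theories are decidable.
\end{thm}

The remaining results concern zero-dimensional spaces that need not be $\sigma$-discrete. The first shows that modesty cannot be avoided by choosing a different translation.

\begin{thm}[Scope of the Elimination]\label{thmScope}
For a zero-dimensional metrizable space $X$, the following are equivalent:
\begin{enumerate}
\item $X$ is modest;
\item $X$ satisfies $\MT$;
\item every monadic formula is equivalent on $X$ to some counting formula with no new free variables.
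\end{enumerate}
A zero-dimensional Polish space satisfies these conditions iff it is countable.
\end{thm}

Recall that a set is $\mathbf\Delta^0_2$ if it is both $F_\sigma$ and $G_\delta$. The logic $\muK$ extends $\mathsf{K4}$ by the axiom $\nu z.\theta\Rightarrow\theta(\nu z.\theta)$ and the rule leading from $\f\Rightarrow\theta(\f)$ to $\f\Rightarrow\nu z.\theta$.

\begin{thm}[Zero-dimensional Spaces]\label{thmZero}\
\begin{enumerate}
\item Let all set variables, free and bound, range over closed sets. Then from a monadic formula one can compute a counting formula equivalent to it on all zero-dimensional metrizable spaces. On zero-dimensional Polish spaces, the same holds with $\mathbf\Delta^0_2$ sets in place of closed sets.
\item Let $\mathfrak C$ be any class of zero-dimensional metrizable spaces. A $\mu$-formula $\f$ is valid on $\mathfrak C$, under arbitrary valuations, iff $\muK\vdash\chi\Rightarrow\f$ for some variable-free tangled formula $\chi$ valid on $\mathfrak C$.
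\end{enumerate}
\end{thm}

\section{The axioms in metrizable spaces}\label{secSound}

In this section $X$ is a space with a metric $\rho$. A set is \emph{$\varepsilon$-separated} if distinct points of it have distance at least $\varepsilon$. Such a set has no limit points.

\begin{lemma}\label{lemFour}
$X$ satisfies Halving, Selection and Reduction. If $X$ is zero-dimensional, it satisfies Separation.
\end{lemma}

\begin{proof}
\emph{Halving.} For $j\geq1$, let $D_j$ be a maximal $1/j$-separated subset of $A-\bigcup_{i<j}D_i$. The latter set has derivative $dA$, so every $x\in dA$ is within $2/j$ of a point of $D_j$. As $x$ belongs to at most one $D_j$, we can take $B=\bigcup_jD_{2j}$.

\emph{Selection.} Put $F=K\cap dA$; if $F=\emp$, take $D=\emp$. Otherwise, let $D_j$ be a maximal $1/j$-separated subset of $\{a\in A:\rho(a,F)<1/j\}$, and let $D=\bigcup_jD_j$. Each $x\in F$ lies outside $D$ and within $2/j$ of a point of $D_j$, so $F\subseteq dD$. A point outside $F$ has a neighborhood meeting only finitely many $D_j$, so $dD\subseteq F$.

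\emph{Reduction.} We use Hausdorff's method of residues. Starting from $X_0=X$, we remove a nonempty relatively open piece $W_\alpha$ from each nonempty $X_\alpha$, taking intersections at limit stages. Since the tangle is empty, there are $x\in X_\alpha$ and $i$ with $x\notin d(X_\alpha\cap C_i)$. Choose a relatively open $W\subseteq X_\alpha$ with $x\in W$ and $W\cap C_i\subseteq\{x\}$. If $W=\{x\}$, put $W_\alpha=W$ and assign it to $R_0$. Otherwise, put $W_\alpha=W-\{x\}$ and assign it to $R_i$.

Suppose $Y=\dinf(R_i,R_j)$ is nonempty, where possibly $i=j$. Let $\alpha$ be least such that $W_\alpha$ meets $Y$. Then $Y\subseteq X_\alpha$, so $Y\cap W_\alpha$ is open in $Y$. It is therefore infinite and meets both $R_i$ and $R_j$. Hence $i=j\neq0$, as required.

\emph{Separation} holds because the subspace $U$ is zero-dimensional.
\end{proof}

\begin{lemma}[Strand Lemma]\label{lemStrand}
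A tangled family of nonempty sets $A_1,\dots,A_n$ whose union $A$ is $G_\delta$ has a strand.
\end{lemma}

\begin{proof}
Write $A=\bigcap_kU_k$ with $U_k$ open. We construct finite sets $P_0\subseteq P_1\subseteq\dots\subseteq A$ and closed sets $C_0\supseteq C_1\supseteq\cdots$, with $P_k$ in the interior of $C_k$. Let $P_0$ be a singleton and $C_0=X$.

To obtain $P_{k+1}$, add to $P_k$, for each $x\in P_k$ and each $i$, a point of $A_i-\{x\}$ that lies in the interior of $C_k$ and within $2^{-k}$ of $x$. Then choose, for each $x\in P_k$, a point $x'\in A-P_{k+1}$ within $2^{-k}$ of $x$. Let $C_{k+1}\subseteq C_k\cap U_k$ be a closed neighborhood of $P_{k+1}$ omitting these points $x'$.

Put $P=c(\bigcup_kP_k)$. Then $P\subseteq\bigcap_kC_k\subseteq A$. The closed sets $d(P\cap A_i)$ and $d(A-P)$ contain every $P_k$, so they contain $P$. As $P$ is closed, it is a strand.
\end{proof}

\begin{lemma}\label{lemMod}
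The conclusion of the Modesty axiom holds whenever $X$ is modest or $A$ is $G_\delta$.
\end{lemma}

\begin{proof}
By Selection, take $D\subseteq A$ with $dD=K\cap dA$. For $x\in D$, put
\[
r_x=\tfrac14\min\{1,\ \rho(x,(K\cup D)-\{x\})\}>0.
\]
The open balls $U_x$ with center $x$ and radius $r_x$ are pairwise disjoint. Each family $(A_i\cap U_x)_i$ has a strand $P_x$, by modesty or by Lemma \ref{lemStrand}. Put $P=\bigcup_xP_x$. Then $P\subseteq d(A-P)$ and $P\subseteq d(P\cap A_i)$. Also $dD\subseteq d(P\cap A_i)$, because $r_x\leq\rho(x,y)/4$ for every $y\in K$.

It remains to show that $dP\subseteq P\cup dD$. Let $y\in dP-P$. Each $P_x$ is closed, so $y$ is the limit of points $y_j\in P_{x_j}$ with the $x_j$ distinct. For $j\neq l$ we have $\rho(y_j,y_l)\geq\rho(x_j,x_l)/2\geq2r_{x_j}$. Hence $r_{x_j}\to0$, so $x_j\to y$ and $y\in dD$.
\end{proof}

These three lemmas prove Proposition \ref{propSound}.

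\section{Correct labellings}\label{secLab}

We now work in an arbitrary general space. Fix a finite set $\Sigma$ of tangled formulas which is \emph{adequate}: it is closed under subformulas, and it contains $\Diamond(\gamma\wedge\tangle\Gamma)$ whenever $\tangle\Gamma\in\Sigma$ and $\gamma\in\Gamma$. Every finite set of tangled formulas extends to a finite adequate set.

\head{Types} A \emph{type} is a set $s\subseteq\Sigma$ that respects $\top$, $\neg$ and $\wedge$ on $\Sigma$, and contains a formula $\tangle\Gamma\in\Sigma$ iff it contains $\Diamond(\gamma\wedge\tangle\Gamma)$ for all $\gamma\in\Gamma$. Let $S$ be the set of types. The members of $\Sigma$ true at a point form a type. We write $\widehat s$ for the conjunction of the members of $s$ and the negations of the members of $\Sigma-s$.

The \emph{demands} of $s$ form the set $\dem(s)=\{\psi:\Diamond\psi\in s\}$. We write $s\to t$ if, for all $\Diamond\psi\in\Sigma$,
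\[
\psi\in t\ \text{ or }\ \Diamond\psi\in t\qquad\text{implies}\qquad\Diamond\psi\in s.
\]
This relation is transitive, and $s\to t$ implies $\dem(t)\subseteq\dem(s)$.

A set $T\subseteq S$ is \emph{good} if the following holds for every $\tangle\Gamma\in\Sigma$: if $\Gamma\subseteq\bigcup T$, then $\tangle\Gamma$ belongs to all members of $T$. The empty set is good, and subsets of good sets are good.

\begin{definition}
A \emph{labelling} of an open set $U$ is a partition $(L_s)_{s\in S}$ of $U$. Put $[\psi]=\bigcup\{L_s:\psi\in s\}$. The labelling is \emph{correct} if:
\begin{itemize}
\item[(C1)] $[\Diamond\psi]=U\cap d[\psi]$ for all $\Diamond\psi\in\Sigma$;
\item[(C2)] every nonempty $T\subseteq S$ with $\dinf(L_t:t\in T)\neq\emp$ is good.
\end{itemize}
\end{definition}

Correctness is preserved by restriction to an open subset, and by combining labellings of two disjoint open sets. By (C2) and Lemma \ref{lemHom}, \emph{the labels that occur in a crowded homogeneous subset of $U$ form a good set}.

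\begin{lemma}[Truth Lemma]\label{lemTruth}
Consider a labelling of $U$ and a valuation with $\|p\|\cap U=[p]$ for all variables $p\in\Sigma$. The labelling is correct iff $[\psi]=\|\psi\|\cap U$ for all $\psi\in\Sigma$.
\end{lemma}

\begin{proof}
\emph{Right to left.} (C1) is clear. Let $Y=\dinf(L_t:t\in T)\neq\emp$ and $\Gamma\subseteq\bigcup T$, where $\tangle\Gamma\in\Sigma$. Then $Y\subseteq d(Y\cap\|\gamma\|)$ for all $\gamma\in\Gamma$, so $Y\subseteq\|\tangle\Gamma\|$. For each $t\in T$ the set $Y$ meets $L_t$, so $\tangle\Gamma\in t$.

\emph{Left to right.} We use induction on $\psi$. The only case needing an argument is $\psi=\tangle\Gamma$. By (C1) and the definition of types,
\[
[\psi]=U\cap\bigcap_{\gamma\in\Gamma}d([\gamma]\cap[\psi]).
\]
So $[\psi]$ is closed in $U$, and $[\psi]\subseteq\|\psi\|$ by the induction hypothesis. Suppose $(\|\psi\|\cap U)-[\psi]$ is nonempty, and take a homogeneous part $Y$ of it by Lemma \ref{lemHom}. As $Y$ is open in $\|\psi\|$, it is crowded and meets each $[\gamma]$. Its labels thus form a good set $T$ with $\Gamma\subseteq\bigcup T$. They all contain $\psi$, a contradiction.
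\end{proof}

\section{Proof of the main elimination result}\label{secElim}

Throughout this section we work in a general space satisfying $\MT$. Fix sets $A_s$ for $s\in S$. A labelling is \emph{permitted} if $L_s\subseteq A_s$ for all $s$.

\head{Plan of the Proof} By the Truth Lemma, eliminating a set quantifier amounts to describing the set $G_s$ of points that receive the label $s$ in some correct permitted labelling of a neighborhood. We define $G_s$ explicitly from the sets $A_t$, by recursion on the number of demands of $s$.

Near a point labelled $s$, the points with the same demands form a closed set, and all other points have fewer demands. This closed set must contain the set $N$ of points where no label with fewer demands is possible. We need to label $N$ without violating (C2), and to meet the demands at all of its points. A demand can be met by labels with fewer demands, by labels dense in a part of $N$, or by labels dense in a further closed set that we add to $N$. Selection, Halving and Modesty, respectively, provide for these three possibilities.

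\head{The sets $G_s$} Let $\Delta=\dem(s)$, and suppose that $G_t$ is defined whenever $\dem(t)\subsetneq\Delta$. The following auxiliary objects depend on $s$ only through $\Delta$:
\begin{gather*}
S^0=\{t:s\to t,\ \dem(t)=\Delta\},\qquad S^+=\{t:s\to t,\ \dem(t)\subsetneq\Delta\},\\
O=\bigcup_{t\in S^+}G_t,\qquad N=X-O,\qquad H_\psi=\bigcup\{G_t:\psi\in t\in S^+\}.
\end{gather*}
Let $\mathcal T$ be the collection of good subsets of $S^0$, including $\emp$. For $T\subseteq S^0$ put
\[
A_T=\bigcup_{t\in T}A_t,\qquad E_T=\bigcap\{dH_\psi:\psi\in\Delta-\textstyle\bigcup T\},
\]
where an empty intersection is $X$. For nonempty $T\in\mathcal T$ put
\begin{align*}
Y_T&=\dinf(A_t\cap O\cap E_T:t\in T),\\
W_T&=\text{the interior, relative to $N$, of }\ N\cap A_T\cap E_T\cap\bigcap_{t\in T}d(N\cap A_t).
\end{align*}
Finally, define
\begin{align*}
Z&=E_\emp\cup\bigcup_{\emp\neq T\in\mathcal T}(Y_T\cup cW_T),\\
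B&=\big(N-(A_{S^0}\cap Z)\big)\cup\dinf(N-A_T:T\in\mathcal T),\\
G_s&=(A_s\cap Z)-dB.
\end{align*}
Informally, the closed set $Z$ consists of the points whose demands can be met, and $B$ consists of the obstructions. Only Boolean operations, $d$ and $\dinf$ were used. So $G_s$ is defined from the $A_t$ by a tangled formula, which can be computed from $\Sigma$ and $s$.

\begin{lemma}\label{lemOpen}
If $S'\subseteq S$ is closed under $\to$-successors, then $\bigcup_{s\in S'}G_s$ is open. In particular, $O$ is open and $N$ is closed.
\end{lemma}

\begin{proof}
Let $x\in G_s$, and choose an open $U\ni x$ with $U\cap B\subseteq\{x\}$. Then $U\cap dB=\emp$. Each $y\in U-\{x\}$ lies in $O$ or in $A_{S^0}\cap Z$. In both cases $y\in G_t$ for some $t$ with $s\to t$. For the last claim, $S^+$ is closed under successors.
\end{proof}

\begin{lemma}[Necessity Lemma]\label{lemNec}
Every correct permitted labelling of an open set $U$ satisfies $L_s\subseteq G_s$ for all $s$.
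\end{lemma}

\begin{proof}
We use induction on the size of $\Delta=\dem(s)$. Let $x\in L_s$. If $\Diamond\psi\in\Sigma-s$, then $x\notin d[\psi]$, and hence $x\notin d[\Diamond\psi]$. So we may shrink $U$ until all labels on $U-\{x\}$ lie in $S^0\cup S^+$. Let $F$ be the set of points of $U$ whose labels have demand set $\Delta$. By the induction hypothesis,
\[
N\cap U\subseteq F,\qquad [\psi]-F\subseteq H_\psi\quad\text{for }\psi\in\Delta.
\]

\textbf{Claim 1:} $F\subseteq Z$.

Suppose not. Choose a nonempty homogeneous set $Y\subseteq F-Z$ that is open in $F$. Since $O$ is open, we can arrange that $Y\subseteq O$ or $Y\subseteq N$.

If $y$ is isolated in $Y$, then $y\notin dF$. For each $\psi\in\Delta$, (C1) then gives $y\in d([\psi]-F)\subseteq dH_\psi$. Thus $y\in E_\emp\subseteq Z$, which is impossible.

So $Y$ is crowded, and its labels form a good set $T$. Each of them occurs at a point other than $x$, so $T\in\mathcal T$. If $\psi\in\Delta-\bigcup T$, then $[\psi]$ misses $Y$. Since $Y$ is open in $F$, we get $Y\subseteq d([\psi]-F)\subseteq dH_\psi$. Hence $Y\subseteq A_T\cap E_T$, and also $Y\subseteq d(Y\cap A_t)$ for $t\in T$. If $Y\subseteq O$, this gives $Y\subseteq Y_T$. If $Y\subseteq N$, then $Y$ is open in $N$ because $N\cap U\subseteq F$, and we get $Y\subseteq W_T$. Both conclusions contradict $Y\cap Z=\emp$.

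\textbf{Claim 2:} $\dinf(N-A_T:T\in\mathcal T)$ is disjoint from $U$.

Otherwise, take a nonempty homogeneous $Y\subseteq U$ that is open in this tangle. Then $Y$ is a crowded subset of $N\cap U\subseteq F$, so as before its labels form some $T\in\mathcal T$. But then $Y\subseteq A_T$, although $Y$ must meet $N-A_T$.

By Claim 1, we have $x\in A_s\cap Z$ and $(N\cap U)-\{x\}\subseteq A_{S^0}\cap Z$. Together with Claim 2, this gives $B\cap U\subseteq\{x\}$. So $x\notin dB$, and $x\in G_s$.
\end{proof}

For the converse, we need to distribute points among several labels without losing limit points.

\begin{lemma}\label{lemSplit}
For any $C_1,\dots,C_n$, there are pairwise disjoint $C_i'\subseteq C_i$ with $\bigcup_iC_i'=\bigcup_iC_i$ and $dC_i'=dC_i$.
\end{lemma}

\begin{proof}
Let $C\subseteq\bigcup_iC_i$ be an atom of the Boolean algebra generated by the $C_i$. By repeated Halving, split $C$ into pieces with derivative $dC$, one for each $i$ with $C\subseteq C_i$. Let $C_i'$ be the union of the pieces assigned to $i$.
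\end{proof}

\begin{lemma}[Realization Lemma]\label{lemReal}
Let $S'\subseteq S$ be closed under $\to$-successors, and let $U\subseteq\bigcup_{s\in S'}G_s$ be open. For $s\in S'$, let $D_s\subseteq U\cap G_s$ be pairwise disjoint sets with no limit points in $U$. Then $U$ has a correct permitted labelling, using only labels in $S'$, with $D_s\subseteq L_s$ for all $s\in S'$.
\end{lemma}

\begin{proof}
We use induction on $|S'|$. If $S'$ is empty, so is $U$. Otherwise, let $\Delta$ be maximal under inclusion among the demand sets of members of $S'$, and use the notation above for this $\Delta$. Split $S'$ into the set $S'_0$ of types with demand set $\Delta$ and the remainder $S'_1$. Then $S'_1$ is closed under successors, $S^0\subseteq S'_0$, and $S^+\subseteq S'_1$.

\smallskip
\emph{Step 1: isolating the points that need $\Delta$.} Put
\begin{align*}
K_0&=\Big(U-\bigcup_{s\in S'_1}G_s\Big)\cup\bigcup_{s\in S'_0}D_s,\\
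K_1&=\Big(U\cap\big((B-K_0)\cup dB\big)\Big)\cup\bigcup_{s\in S'_1}D_s.
\end{align*}
Both sets are closed in $U$, the first by Lemma \ref{lemOpen}. We have $K_0\subseteq\bigcup_{s\in S'_0}G_s\subseteq Z-dB$, and it follows that they are disjoint. By Separation, partition $U$ into open sets $V\supseteq K_0$ and $V'\supseteq K_1$. The induction hypothesis for $S'_1$ labels $V'$. It remains to label $V$.

Put
\[
J=(B\cap V)\cup\bigcup_{s\in S'_0}D_s,\qquad K=(N\cap V)\cup J.
\]
Then $J\subseteq K_0$, and $J$ has no limit points in $V$. The set $K$ is closed in $V$. By the definition of $B$, we have $K\subseteq Z$ and $K-J\subseteq A_{S^0}$.

\smallskip
\emph{Step 2: labelling $K$.} For $s\in S'_0$, give the label $s$ to $D_s$. Give each other point of $J$ the first $s\in S'_0$, in some fixed order, such that the point lies in $G_s$. Similar choices below are also made in this order, so that all sets remain admissible.

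List the nonempty members of $\mathcal T$ as $T_1,\dots,T_m$, and put
\[
W_i=(W_{T_i}\cap V)-\Big(J\cup\bigcup_{j<i}cW_{T_j}\Big).
\]
These sets are pairwise disjoint and open in $N$. Each $W_{T_i}$ is crowded and $J$ has no limit points in $V$, so removing $J$ from $W_{T_i}\cap V$ does not change its closure. Induction on $i$ now gives
\begin{equation}\label{eqDense}
V\cap cW_{T_i}\subseteq c(W_1\cup\dots\cup W_i).
\end{equation}
The sets $W_i\cap A_t$, for $t\in T_i$, cover $W_i$, and each of them has every point of $W_i$ as a limit point. By Lemma \ref{lemSplit}, we can give $W_i$ permitted labels from $T_i$ so that $W_i\subseteq d(W_i\cap L_t)$ for all $t\in T_i$.

Let $K'=K-(J\cup\bigcup_iW_i)$. The tangle of the sets $(N\cap V)-A_T$, for $T\in\mathcal T$, is empty: otherwise it would meet $V$, whereas it is contained in $dB$. Reduction gives a partition of $X$ into a part $R_*$ with $\dinf(R_*)=\emp$, and parts $R_T$ with $N\cap V\cap R_T\subseteq A_T$, such that any two distinct parts have empty tangle. Give $K'\cap R_T$ permitted labels from $T$, and give $K'\cap R_*$ permitted labels from $S^0$.

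\smallskip
\emph{Step 3: enlarging $K$.} We choose pairwise disjoint sets $P_1,\dots,P_m\subseteq V-K$ such that each $cK\cup P_i$ is closed. Given $P_j$ for $j<i$, put
\[
C_{i,t}=(A_t\cap O\cap E_{T_i}\cap Y_{T_i}\cap V)-\Big(cK\cup\bigcup_{j<i}P_j\Big)\qquad(t\in T_i),
\]
and let $C_i=\bigcup_tC_{i,t}$. This family is tangled, since it is the restriction of a tangled family to an open set. Modesty, applied with the closed set $cK$, gives $P_i\subseteq C_i$ such that
\begin{equation}\label{eqP}
P_i\subseteq d(C_i-P_i),\qquad d(P_i\cap C_{i,t})=P_i\cup(cK\cap dC_i)\quad(t\in T_i).
\end{equation}
In particular, $cK\cup P_i$ is closed. By Lemma \ref{lemSplit}, give $P_i$ permitted labels from $T_i$ so that $P_i\subseteq d(P_i\cap L_t)$ for all $t\in T_i$.

Put $P=\bigcup_iP_i$ and $F=K\cup P$. Then $F$ is closed in $V$, and each $P_i$ is open in $F$.

\smallskip
\emph{Step 4: labelling $V-F$.} By Selection and Lemma \ref{lemSplit}, choose pairwise disjoint sets $D'_t\subseteq(G_t\cap V)-F$, for $t\in S^+$, with
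\[
dD'_t=cF\cap d\big((G_t\cap V)-F\big).
\]
They have no limit points in the open set $V-F\subseteq O$. The induction hypothesis for $S^+$ gives a correct permitted labelling of $V-F$ with $D'_t\subseteq L_t$. Consequently,
\begin{equation}\label{eqH}
F\cap d(H_\psi-F)\subseteq d[\psi]\qquad(\psi\in\Delta).
\end{equation}
We now have a permitted labelling of $V$, and we check that it is correct.

\smallskip
\emph{Verification of (C1).} It holds on the open set $V-F$. All labels on $F$ have demand set $\Delta$. If $\Diamond\psi\in\Sigma$ and $\psi\notin\Delta$, then no type in $S^0\cup S^+$ contains $\psi$. So $[\psi]\subseteq J$, and $d[\psi]$ misses $V$. It remains to fix $\psi\in\Delta$ and prove $F\subseteq d[\psi]$.

First we show that $P_i\subseteq d[\psi]$. If $\psi\in\bigcup T_i$, this holds by Step 3. Otherwise $C_i\subseteq E_{T_i}\subseteq dH_\psi$, and so $C_i-F\subseteq d(H_\psi-F)$ because $V-F$ is open. By \eqref{eqP} and the openness of $P_i$ in $F$,
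\[
P_i\subseteq d(C_i-F)\subseteq dd(H_\psi-F)\subseteq d(H_\psi-F),
\]
and \eqref{eqH} applies. As $d[\psi]$ is closed, we obtain $cP\subseteq d[\psi]$.

Next, $H_\psi\cap F\subseteq O\cap F\subseteq J\cup P$, and $J$ has no limit points in $V$. So each point of $K\cap dH_\psi$ lies in $dP$ or in $d(H_\psi-F)$. Therefore
\begin{equation}\label{eqK}
K\cap dH_\psi\subseteq d[\psi].
\end{equation}
Now let $x\in K$. Since $K\subseteq Z$, there are three cases.
\begin{itemize}
\item If $x\in E_\emp$, then $x\in d[\psi]$ by \eqref{eqK}.
\item Suppose $x\in cW_{T_i}$. Each $W_j$ is contained in $d[\psi]$: by Step 2 if $\psi\in\bigcup T_j$, and otherwise by \eqref{eqK}, since $W_j\subseteq K\cap E_{T_j}$. So $x\in d[\psi]$ by \eqref{eqDense}.
\item Suppose $x\in Y_{T_i}$, and pick $t\in T_i$. Then $x$ is a limit point of $A_t\cap O\cap E_{T_i}\cap Y_{T_i}\cap V$, which is contained in $C_i\cup J\cup P$. So $x\in dC_i\cup dP$. By \eqref{eqP}, we get $x\in dP\subseteq d[\psi]$.
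\end{itemize}

\emph{Verification of (C2).} Suppose $\dinf(L_t:t\in T)\neq\emp$. Its intersection $Y$ with $V$ is nonempty and crowded, and each label in $T$ occurs in every nonempty relatively open subset of $Y$. If $Y$ meets $V-F$, then $T$ is good by Step 4.

Assume that $Y\subseteq F$. It suffices to find a nonempty relatively open subset of $Y$ whose labels lie in a good set. If $Y$ meets some $P_i$, take $Y\cap P_i$. Otherwise, $Y-J$ is a nonempty relatively open subset of $Y$ contained in $N\cap V$. If it meets some $W_i$, take $(Y-J)\cap W_i$. If not, then $Y-J\subseteq K'$. Apply Lemma \ref{lemHom} to $Y-J$ and the partition given by Reduction. The resulting crowded set cannot meet two parts, and cannot meet $R_*$. So it lies in a single $R_{T'}$, and its labels belong to the good set $T'$.
\end{proof}

\begin{cor}\label{corLoc}
A point lies in $G_s$ iff it has the label $s$ in some correct permitted labelling of an open neighborhood. If every point has an open neighborhood with a correct permitted labelling, then $X$ has a correct permitted labelling.
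\end{cor}

\begin{proof}
One direction of the first claim is Lemma \ref{lemNec}. For the other, given $x\in G_s$, apply Lemma \ref{lemReal} with $S'=S$, $U=\bigcup_tG_t$, $D_s=\{x\}$ and all other $D_t$ empty. Under the hypothesis of the second claim, Lemma \ref{lemNec} shows that this $U$ is $X$.
\end{proof}

\head{Eliminating the quantifiers} We first treat quantifiers at a single point.

\begin{prop}\label{propLocal}
From a tangled formula $\f$ and variables $\overline p$, one can compute a tangled formula in the remaining variables of $\f$ that is equivalent to $\exists\overline p\,\f$ in every model of $\MT$.
\end{prop}

\begin{proof}
Let $\Sigma$ be the least adequate set containing $\f$. Let $A_s$ be the set of points that agree with $s$ on the variables of $\Sigma$ outside $\overline p$. By the Truth Lemma and Corollary \ref{corLoc}, $\|\exists\overline p\,\f\|=\bigcup\{G_s:\f\in s\}$.
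\end{proof}

\begin{proof}[Proof of Theorem \ref{thmQE}]
\emph{Part 1.} We proceed from the inside out, using Proposition \ref{propLocal} for quantifiers. If $\f$ is equivalent to a tangled formula, then $\nu z.\f$ is equivalent on topological spaces to
\[
\exists z\,\big(z\wedge\f\wedge\Box(z\Rightarrow\f)\big).
\]
Indeed, any $Y\subseteq\|\f\|_{z:=Y}$ witnesses this formula at each of its points. Conversely, let $Y$ be a witness at $x$. Then $x\in Y\cap U\subseteq\|\f\|_{z:=Y}$ for some open $U$, and locality gives $Y\cap U\subseteq\|\f\|_{z:=Y\cap U}$. So Proposition \ref{propLocal} eliminates fixed points as well.

\emph{Part 2.} We use the classical elimination for first-order logic with equality and unary predicates \cite{Beh22}: every formula is effectively equivalent to a Boolean combination of atoms and of statements that a Boolean combination of predicates has at least $k$ elements. This handles point quantifiers.

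Consider $\exists p\,\beta$, where $\beta$ is a counting formula with free point variables $y_1,\dots,y_m$. Let $\Sigma$ be the least adequate set containing $p$ and the tangled formulas of $\beta$, and let $k\geq1$ bound its thresholds. After distributing $\exists p$ over a disjunction, we may assume that $\beta$ specifies exactly the following: the equalities among the $y_i$, the type $s_i$ of each $y_i$, and the number $n_s=\min(k,|\widehat s|)$ for each type $s$. Put
\begin{equation}\label{eqChi}
S_k=\{s:n_s=k\},\qquad\chi_s=\widehat s\wedge\Box\bigvee_{t\in S_k}\widehat t,
\end{equation}
and let $e_s$ be a tangled formula equivalent to $\exists p\,\chi_s$.

We claim that $\exists p\,\beta$ holds iff the $y_i$ satisfy the specified equalities and inequalities, and there are a set $M\supseteq\{y_1,\dots,y_m\}$ of at most $m+k|S|$ points and a map $f:M\to S$ such that:
\begin{itemize}
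\item $f(y_i)=s_i$ for all $i$, and $\min(k,|f^{-1}(s)|)=n_s$ for all $s$;
\item each $x\in M$ satisfies $e_{f(x)}$;
\item each $x\notin M$ satisfies $e_s$ for some $s\in S_k$.
\end{itemize}

Suppose some value of $p$ satisfies $\beta$. The types outside $S_k$ occupy a finite set, so every point of type $s$ satisfies $\chi_s$. Let $M$ consist of the $y_i$ together with $n_s$ points of each type $s$, and let $f$ assign to each point its type.

Conversely, given $M$ and $f$, define $A_s$ as follows. It contains $f^{-1}(s)$. If $s\in S_k$, it also contains the points outside $M$ that agree with $s$ on all variables of $\Sigma$ other than $p$. Each point $x$ lies in $A_s\cap\|e_s\|$ for some $s$. Choose a value of $p$ that makes $\chi_s$ true at $x$. On a small enough neighborhood of $x$, missing $M-\{x\}$, the resulting types form a correct permitted labelling. By Corollary \ref{corLoc}, $X$ has a correct permitted labelling. It agrees with $f$ on $M$ and uses only labels in $S_k$ elsewhere. By the Truth Lemma, the value $p:=[p]$ satisfies $\beta$. This proves the claim.

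The condition in the claim is first-order in the unary predicates $e_s$, so it is equivalent to a counting formula. The equivalence holds in all models of $\MT$. It is therefore provable, by G\"odel's completeness theorem.
\end{proof}

\begin{remark}\label{remUse}
Modesty was used only in Step 3 of Lemma \ref{lemReal}, and only for Boolean combinations of the sets $A_t$ and closed sets. So Proposition \ref{propLocal} and the elimination of $\exists p$ from $\exists p\,\beta$ need Modesty only for Boolean combinations of closed sets and values of the free set variables.
\end{remark}

\section{Completeness for countable metrizable spaces}\label{secComp}

We use the following results of \cite[Section V, Theorem VII.2 and Corollary VII.3]{BBF21}. For the tangled fragment, see also \cite{GH18}.

\begin{fact}\label{factBBF}
The logic $\muK$ is sound and complete for finite transitive frames, and is decidable. Its restriction to tangled formulas, in which proofs contain only such formulas, is also complete for these frames. If a map $\pi$ from a space to a transitive frame satisfies $\pi^{-1}dA=d\pi^{-1}A$ for all $A$, then pulling back a valuation along $\pi$ preserves the truth of all $\mu$-formulas.
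\end{fact}

Here $dA$, in a frame, is the set of points with a successor in $A$. The next lemma uses a standard unravelling; compare \cite{BLB12,GH17}.

\begin{lemma}\label{lemUnravel}
A $\mu$-formula satisfiable in a finite transitive frame is satisfiable in a countable metrizable space. Hence every $\mu$-formula valid on all countable metrizable spaces is a theorem of $\muK$.
\end{lemma}

\begin{proof}
Let the formula hold at $w_0$. Let $X$ consist of the sequences $\sigma=(w_1,n_1)\cdots(w_j,n_j)$, where $j\geq0$, $n_i\in\mathbb N$, and $w_0,\dots,w_j$ is a path in the frame. Put $\pi(\sigma)=w_j$. Let $U_l(\sigma)$ consist of $\sigma$ and all sequences that begin with $\sigma(v,n)$ for some $v$ and some $n\geq l$. These sets form a countable clopen base of a $T_1$ topology, which is metrizable by Urysohn's theorem. By transitivity, $\pi$ maps each $U_l(\sigma)-\{\sigma\}$ onto the set of successors of $\pi(\sigma)$. So $\pi^{-1}$ commutes with $d$, and Fact \ref{factBBF} applies.
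\end{proof}

\begin{lemma}\label{lemCount}
Let $\Sigma$ be a finite adequate set of variable-free formulas, let $k\geq1$, and let $n_s\in\{0,\dots,k\}$, for $s\in S$, be not all zero. Define $S_k$ and $\chi_s$ by \eqref{eqChi}. The following are equivalent:
\begin{enumerate}
\item some general space satisfies $\min(k,|\widehat s|)=n_s$ for all $s$;
\item each $\chi_s$ with $n_s>0$ is satisfiable in a finite transitive frame;
\item some countable metrizable space satisfies $\min(k,|\widehat s|)=n_s$ for all $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume (1). As before, every point of type $s$ satisfies $\chi_s$. By Definition \ref{defGen}, the tangled restriction of $\muK$ is sound for general spaces. So $\chi_s$ is consistent with it when $n_s>0$, and (2) follows from Fact \ref{factBBF}.

Assume (2). For each $s$ with $n_s>0$, Lemma \ref{lemUnravel} gives a countable metrizable space with a point satisfying $\chi_s$. This point has an open neighborhood in which all other points have types in $S_k$. The topological sum of $n_s$ copies of this neighborhood, over all such $s$, witnesses (3). Clearly (3) implies (1).
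\end{proof}

\begin{proof}[Proof of Theorem \ref{thmComp}]
Provable sentences hold in all $\sigma$-discrete metrizable spaces, by Proposition \ref{propSound}, and so in all countable ones. If $\alpha$ is not provable, it fails in some general space satisfying $\MT$. By Theorem \ref{thmQE}, there are $\Sigma$ and $k$ as in Lemma \ref{lemCount} such that the numbers $\min(k,|\widehat s|)$ determine the truth of $\alpha$ in models of $\MT$. By that lemma, a countable metrizable space has the same numbers, so $\alpha$ fails there too.

For decidability, list the finitely many choices of $(n_s)$ that falsify the counting formula equivalent to $\alpha$, and test condition (2) for each of them.

Finally, suppose $dX=X$. Then $X$ is infinite, and each variable-free tangled formula denotes $\emp$ or $X$, with the choice independent of the space. By Theorem \ref{thmQE}, $\MT+(dX=X)$ is thus a complete and decidable theory. It holds in $\mathbb Q$.
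\end{proof}

\section{Generalization to zero-dimensional spaces}\label{secZero}

\begin{proof}[Proof of Theorem \ref{thmScope}]
Proposition \ref{propSound} shows that (1) implies (2), and Theorem \ref{thmQE} that (2) implies (3).

Assume (3), and let $A_1,\dots,A_n$ be a tangled family of nonempty sets. Let $\beta$ be a counting formula that expresses on $X$ that $p_1,\dots,p_n$ have a strand. We show that $\beta$ holds for $p_i:=A_i$, by inserting a strand without changing the truth value of $\beta$.

Take the least adequate $\Sigma$ containing the $p_i$ and the tangled formulas of $\beta$. Label each point of $X$ by its type. Let $Y$ be a nonempty homogeneous set that is open in $c(\bigcup_iA_i)$. It is crowded, so its labels form a good set $T$. These labels all have the same demands, because each is dense in $Y$ and the sets $[\Diamond\psi]$ are closed. Each $A_i$ meets $Y$, so there is $t_i\in T$ with $p_i\in t_i$.

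The set $Y$ is $G_\delta$. By Lemma \ref{lemStrand}, there is a nonempty $P\subseteq Y$ with $dP=P\subseteq d(Y-P)$. Using Halving, relabel $P$ with the members of $\{t_1,\dots,t_n\}$, making each of them dense in $P$. Call the new labelling $(L'_s)$.

If $s\notin T$, then $L'_s=L_s$. If $s\in T$, then $Y\subseteq d(L_s-P)$, since $Y-P$ is open and dense in $Y$. Hence $dL'_s=d(L_s-P)=dL_s$. No point has changed its demands, so (C1) is preserved. For (C2), suppose $\dinf(L'_t:t\in T')\neq\emp$. If this tangle meets the open set $X-P$, then $T'$ is good by the correctness of the old labelling. Otherwise $T'\subseteq T$, and again $T'$ is good.

By the Truth Lemma, $(L'_s)$ gives the types of a new valuation, and $P$ is a strand of the new values of $p_1,\dots,p_n$. So the new valuation satisfies $\beta$. For each $s$, the sets $L_s$ and $L'_s$ are equal or both infinite. Hence the old valuation satisfies $\beta$ too, and (1) holds.

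Finally, countable metrizable spaces are modest. An uncountable Polish space has a nonempty countable crowded subset. This subset has no strand, since nonempty closed crowded subsets of Polish spaces are uncountable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmZero}]
In a metrizable space, the $\mathbf\Delta^0_2$ sets form a Boolean algebra containing the closed sets. Lemmas \ref{lemFour} and \ref{lemMod} and Remark \ref{remUse} therefore give the following.
\begin{itemize}
\item[($*$)] Proposition \ref{propLocal} and the elimination of $\exists p$ from $\exists p\,\beta$ are correct in every zero-dimensional metrizable space, provided that the free set variables have $\mathbf\Delta^0_2$ values. The quantified variables range over all subsets.
\end{itemize}

\emph{Part 1.} Closedness of $p$ is expressed by the counting formula $\neg(|\Diamond p\wedge\neg p|\geq1)$. So a quantifier over closed sets, applied to a counting formula, is an unrestricted quantifier applied to another counting formula. We can thus use ($*$) repeatedly, from the inside out.

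By Hausdorff's theorem \cite[\S34]{Kur66}, a subset $A$ of a Polish space is $\mathbf\Delta^0_2$ iff there is no nonempty closed set in which both $A$ and its complement are dense. This is expressed by $\neg(|\tangle\{p,\neg p\}|\geq1)$, so the same argument applies.

\emph{Part 2.} The logic $\muK$ is sound for $T_1$ spaces, which gives one direction. For the other, Theorem \ref{thmQE}(1) and Lemma \ref{lemUnravel} give a tangled formula $\f'$ with $\muK\vdash\f\Leftrightarrow\f'$. Let $\overline p$ list its free variables. Apply Proposition \ref{propLocal} to $\exists\overline p\,\neg\f'$, and let $\chi$ be the negation of the resulting variable-free formula.

By ($*$), in every zero-dimensional metrizable space $\chi$ holds at exactly those points where $\f$ holds under all valuations. So $\chi\Rightarrow\f$ is valid on all countable metrizable spaces, and is a theorem of $\muK$ by Lemma \ref{lemUnravel}. If $\f$ is valid on $\mathfrak C$, then so is $\chi$.
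\end{proof}

\section{Conclusion and comparison with other work}\label{secConc}

On $\sigma$-discrete metrizable spaces, monadic second-order logic adds only equality and finite counting to the topological $\mu$-calculus. This allowed us to lift the completeness theorem of \cite{BBF21} for $\muK$ to the whole monadic theory of these spaces.

\medskip

The closest earlier work on the monadic side is that of Gurevich and Shelah \cite{Gur77,Gur79,GS79}. They identified modesty as a dividing line for monadic theories of orders and spaces, and analyzed the chains monadically equivalent to the rational order. Our notion of modesty is a variant of theirs. Their analysis uses the composition of finite theories \cite{She75}. What we add is an explicit elimination language and a deductive system that is complete in first-order logic. Decidability, both for countable metrizable spaces and for the closed sets of the Cantor space, already follows from \cite{Rab69}. For the much weaker language $L_t$, regular spaces were classified by counting types of points in \cite{FZ80}. Propositional quantifiers in topological semantics were studied in \cite{Kre97}.

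On the modal side, the collapse of the $\mu$-calculus to tangles over finite transitive frames is due to Dawar and Otto \cite{DO09}, and the topological reading of tangles was developed in \cite{FD11,GH17}. Our proof recovers that collapse and does not assume it. Bisimulation quantifiers over transitive frames were related to fixed points in \cite{DL08}. Such quantifiers may change the model, whereas the Realization Lemma finds the witnesses in the given space. Our use of fixed points to obtain quantifier elimination parallels the work of Ghilardi and van Gool on trees \cite{GvG16}. Selection and Separation resemble the density and splitting axioms of Darni\`ere and Junker for co-Heyting algebras \cite{DJ18}.

G.~Bezhanishvili and Lucero-Bryan \cite{BLB12} showed that every variable-free extension of $\mathsf{K4}$ is the modal logic of a subspace of $\mathbb Q$. Theorem \ref{thmZero}(2) is a converse for the $\mu$-calculus. For instance, on the spaces it covers, L\"ob's axiom can be replaced by the variable-free formula $\neg\tangle\{\top\}$.

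\medskip

We leave two questions open. The first is whether a metrizable space that is not zero-dimensional can satisfy condition (3) of Theorem \ref{thmScope}. The second concerns quantifiers over $F_\sigma$ or Borel subsets of the Cantor space: which operators must be added to the $\mu$-calculus in order to eliminate them?

\end{document}
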